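# Fréchet–Hoeffding Bounds and Identified Sets for Joint Distributions of Potential Outcomes under Monotonicity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity assumptions narrow the range of joint probabilities of potential outcomes, but for multi-valued treatments that range is usually found from a linear program of exponential size. This paper gives explicit solutions when the marginal distributions are known. Under monotone treatment response, with any ordered set of treatments and an ordinal or real outcome, the identified set of the joint distribution of two potential outcomes consists of all distributions between two explicit ones. One is comonotone. The other is given by a shortest-path formula involving every intermediate treatment level. We then determine which assumptions have this property. A monotonicity assumption orders the events $\{Y_x\le a\}$, and in the finite case the property holds for all pairs of ordinal counterfactuals if and only if this order is a lattice without crowns. The same order yields explicit sharp bounds on multi-valued probabilities of causation, an exact condition for identification, and sharp bounds with an ordinal mediator.

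## 1 INTRODUCTION

Probabilities of causation (PoC) and measures of effect heterogeneity depend on the joint distribution of potential outcomes (POs), whereas experiments reveal only the marginals. Without further assumptions, the Fréchet–Hoeffding theorem describes exactly what can be learned about two POs: their joint distribution function lies between a countermonotone and a comonotone extreme, and every distribution function in between is possible. We ask what replaces this theorem under a monotonicity assumption (MA).

Much is known for a binary treatment with $Y_0\le Y_1$. PoC are identified for binary outcomes (Tian and Pearl, 2000), and the probability of necessity has closed-form bounds for ordinal and continuous outcomes (Zhang et al., 2025; Chaoge et al., 2026). Arnold et al. (2020) and Nutz and Wang (2022) describe the smallest joint distribution function.

For multi-valued treatments, Hashimoto et al. (2026) introduced increment-limited and probability-limited MAs, which extend the monotone treatment response (MTR) of Manski (1997). With $d_X$ treatment levels and $d_Y$ outcome levels, they compute sharp bounds by a linear program (LP) with $d_Xd_Y^{d_X}$ variables. They note that symbolic methods do not scale, and they leave mediators open. Côté and Wang (2026) bound $\mathbb P(Y_t-Y_s>k)$ under MTR and observe that intermediate treatment levels are informative. Shu and Li (2026) prove that closed-form PoC bounds without monotonicity are sharp, and name monotonicity as a next step.

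In this paper, we associate with each almost-sure MA a partial order on the events $\{Y_x\le a\}$ and a shortest-path distance on that order. We obtain three groups of results (Table 1).

1. If the order is *dismantlable*, the identified set of the joint distribution of any two POs is an interval with explicit ends (Theorem 1). This covers MTR, tree-shaped systems of one-sided increment limits, and two-sided increment limits on a continuous dose.
2. In the finite case, dismantlability is also necessary for such a theorem to hold for all pairs of ordinal counterfactuals (Theorem 2).
3. The order gives explicit sharp bounds on PoC (Theorem 3), a necessary and sufficient condition for identification (Theorem 4), and sharp bounds with a mediator (Theorem 5).

**Table 1:** Sharp results on joint distributions of POs.

| Research | Treatment | Outcome | MA | Result |
|---|---|---|---|---|
| Zhang et al. (2025) | Binary | Ordinal | MTR | Probability of necessity |
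| Arnold et al. (2020); Nutz and Wang (2022) | Binary | Real | MTR | Smallest joint distribution function |
| Côté and Wang (2026) | Multi-level | Real | MTR | $\mathbb P(Y_t-Y_s>k)$ |
| Shu and Li (2026) | Discrete | Discrete | None | Closed-form PoC bounds |
| Hashimoto et al. (2026) | Discrete | Ordinal | Increment- and probability-limited | LP of exponential size |
| This paper | Arbitrary | Ordinal or real | Assumption 4 | Explicit bounds on PoC with two POs |
| This paper | Discrete | Ordinal | Dismantlable | Explicit bounds on PoC with any number of POs |
| This paper | Arbitrary | Ordinal or real | Dismantlable | Entire identified set for two POs |

The proofs draw on several classical ideas. These are order polytopes (Stanley, 1986), shortest-path potentials (Hassin, 1981), concordance-increasing transfers (Tchen, 1980), and dismantlable lattices (Kelly and Rival, 1974). The MTR case of Theorem 1 has two combinatorial relatives. One is the planar multiflow theorem of Okamura and Seymour (1981). The other is the subword property of Bruhat order (Björner and Brenti, 2005), together with Chan and Pflueger's min-plus formula for the Demazure product, which Defant (2025) extended to permutons.

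## 2 MOTIVATING EXAMPLE

**Dataset.** Consider a hypothetical trial of no tutoring ($X=0$), light tutoring ($X=1$), and intensive tutoring ($X=2$). Grades are low, medium, or high ($Y=0,1,2$).

| | $Y=0$ | $Y=1$ | $Y=2$ |
|---|---|---|---|
| $X=0$ | 0.45 | 0.45 | 0.10 |
| $X=1$ | 0.43 | 0.14 | 0.43 |
| $X=2$ | 0.10 | 0.45 | 0.45 |

**Question.** Assume that more tutoring never lowers a grade.

> *How many students would get a low grade without tutoring and a high grade with intensive tutoring?*

The target is $\theta=\mathbb P(Y_0=0,Y_2=2)$. The two arms named in the question give the sharp range $[0,0.35]$.

Without an MA, the middle arm would add nothing. Under MTR, every such student must leave the low grade at the first step or enter the high grade at the second. Each of these events has probability $0.02$, so $\theta\le0.04$. The range of $\operatorname{Var}(Y_2-Y_0)=0.21+2\theta$ shrinks from $[0.21,0.91]$ to $[0.21,0.29]$.

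We will show that inequalities of this type contain all the information about the joint distribution, for any number of treatment and outcome levels.

## 3 NOTATIONS AND BACKGROUND

The treatment takes values in a set $\mathcal X$, and $Y_x$ is the PO under $x$. The outcome is either *real* or *ordinal*, with values in $\{0,\dots,d_Y-1\}$. The *finite case* means that the outcome is ordinal and $\mathcal X=\{0,\dots,d_X-1\}$. We write $z_+=\max\{z,0\}$.

The marginal cumulative distribution functions (CDFs) $F_x(a)=\mathbb P(Y_x\le a)$ are given. A value of a quantity is *attainable* if some joint law of the POs with these marginals satisfies the MA and produces that value. The *identified set* consists of the attainable values.

**Assumptions in Previous Works.** The marginals come from an experiment, or from observational data under the following condition.

**Assumption 1 (Exogeneity).** For each $x$, $Y_x$ is independent of $X$.

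**Assumption 2 (MTR; Manski, 1997).** $\mathcal X$ is totally ordered, and $Y_s\le Y_t$ almost surely (a.s.) whenever $s<t$.

**Assumption 3 (Increment-limited Monotonicity; Hashimoto et al., 2026).** For each pair $s,t$, we have $\underline D_{st}\le Y_s-Y_t\le\overline D_{st}$ a.s. The limits are known and may be infinite.

For ordinal outcomes, finite limits are taken to be integers. The special case $0\le Y_t-Y_s\le1$ for all $s<t$ is the monotonic incremental treatment effect (MITE) assumption. Hashimoto et al. (2026) show that it identifies the joint law.

## 4 MONOTONICITY ASSUMPTIONS AS ORDERS ON THRESHOLDS

A *threshold* is a pair $p=(x,a)$, with event $A_p=\{Y_x\le a\}$. We add thresholds $\bot$ and $\top$ for the impossible and the sure event. For ordinal outcomes, $a$ is an integer, and $(x,a)$ stands for $\bot$ if $a<0$ and for $\top$ if $a\ge d_Y-1$.

**Assumption 4 (Threshold Monotonicity).** Each implication in a known family of the form "$Y_s\le a\Rightarrow Y_t\le b$" holds a.s.

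Assumptions 2 and 3 are special cases, since $Y_t-Y_s\le K$ a.s. is equivalent to the implications $Y_s\le a\Rightarrow Y_t\le a+K$ for all $a$.

Let $\preceq$ be the smallest preorder containing the assumed implications, the relations $(x,a)\preceq(x,b)$ for $a\le b$, and $\bot\preceq p\preceq\top$. Merging equivalent thresholds gives a partially ordered set (poset) $\mathcal T$, the *threshold order*. Put $u(x,a)=F_x(a)$, $u(\bot)=0$, and $u(\top)=1$.

The marginals are compatible with the MA exactly when $p\preceq q$ implies $u(p)\le u(q)$. Indeed, the MA then holds in the *quantile model* $Y_x=F_x^{-1}(V)$ with $V$ uniform. We assume compatibility throughout.

**Dismantlable MAs.** In a finite poset, call $p$ *removable* if it has exactly one immediate predecessor $p^\downarrow$ and exactly one immediate successor $p^\uparrow$.

**Definition 1.** A finite poset with bounds $\bot,\top$ is *dismantlable* if deleting removable elements one at a time can reduce it to $\{\bot,\top\}$. An infinite one is dismantlable if each finite subset lies in a finite dismantlable subposet containing $\bot,\top$. An MA is dismantlable if $\mathcal T$ is.

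A *crown* is a set of $2k$ elements, $k\ge3$, whose only relations are $p_i\prec q_i$ and $p_{i+1}\prec q_i$, with indices modulo $k$. We use the theorem of Kelly and Rival (1974) in the following form: *a finite poset with bounds is dismantlable if and only if it is a lattice containing no crown.*

**Proposition 1.** *The following MAs are dismantlable.*

1. *MTR, for any totally ordered $\mathcal X$.*
2. *$\ell(t-s)\le Y_t-Y_s\le h(t-s)$ for all $s<t$, where $\ell<h$ are constants, $\mathcal X$ is a real interval, and the outcome is real.*
3. *In the finite case, $0\le Y_t-Y_s\le1$ whenever $0<t-s\le m$, for a fixed $1\le m\le d_X-1$. MITE is the case $m=d_X-1$.*
4. *One constraint on each edge of a forest on a finite $\mathcal X$. Each constraint has the form $Y_t-Y_s\le K$ or, for ordinal outcomes, $K-1\le Y_t-Y_s\le K$.*

Case 4 includes several treatments compared with a common control, and umbrella-shaped responses with a known peak.

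**Remark (Limited Harm).** Case 4 also covers a probability-limited MA. In the finite case, suppose only that $\mathbb P(Y_x>a,\,Y_{x+1}\le a)\le\epsilon_x$ for all $x$ and $a$. This is the limited-harm condition of Mueller and Pearl (2023) at each cut point.

It says that $\max(Y_x,Y_{x+1})$ is stochastically smaller than a variable $Z_x$ with CDF $(F_{x+1}(a)-\epsilon_x)_+$ for $a\le d_Y-2$. Equivalently, such a $Z_x$ can be constructed with $Y_x\le Z_x$ and $Y_{x+1}\le Z_x$. Treating the $Z_x$ as extra arms gives a forest.

## 5 BOUNDING WITH MONOTONICITY ASSUMPTIONS

For thresholds $p,q$, define

$$\Delta(p,q)=\inf\sum_{i=1}^{n}\big(u(p_{i-1})-u(p_i)\big)_+ . \tag{1}$$

The infimum is over all *paths* $p=p_0,p_1,\dots,p_n=q$ in which consecutive thresholds are comparable. In the finite case this is an ordinary shortest-path problem.

Up to a null set, $A_p\setminus A_q$ is covered by the events $A_{p_{i-1}}\setminus A_{p_i}$, whose probabilities are the summands in (1). Hence

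$$\big(u(p)-u(q)\big)_+\le\mathbb P(A_p\setminus A_q)\le\Delta(p,q). \tag{2}$$

### 5.1 The Identified Set of a Joint Distribution

Define

$$\underline H_{st}(a,b)=F_s(a)-\Delta\big((s,a),(t,b)\big),\qquad \overline H_{st}(a,b)=\min\{F_s(a),F_t(b)\}.$$

**Theorem 1 (Identified Set).** *Under a dismantlable MA, $\underline H_{st}$ is a CDF. The identified set of the joint CDF of $(Y_s,Y_t)$ consists of all CDFs $H$ with marginals $F_s,F_t$ such that*

$$\underline H_{st}\le H\le\overline H_{st}.$$

*For each $s$, a single joint law of the POs attains $\underline H_{st}$ for all $t$.*

Consequently, the two ends give the sharp bounds on $\mathbb E[g(Y_s,Y_t)]$ for every bounded continuous supermodular or submodular $g$ (Tchen, 1980). Kawakami and Tian (2026) give the corresponding bounds without an MA. For an ordinal outcome and arbitrary $g$, an LP with $d_Y^2$ variables suffices, whatever the number of treatments.

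**Corollary 1 (MTR).** *Under MTR, let $s<t$. Then $\underline H_{st}(a,b)=F_t(b)$ for $a>b$. For $a\le b$,*

$$\underline H_{st}(a,b)=F_s(a)-\inf\sum_{i=1}^n\big\{F_{x_{i-1}}(c_i)-F_{x_i}(c_i)\big\}, \tag{3}$$

*where the infimum is over all $n$, all $s=x_0<\dots<x_n=t$ in $\mathcal X$, and all $a\le c_1\le\dots\le c_n\le b$.*

With two treatments, (3) is the formula of Arnold et al. (2020) and Nutz and Wang (2022). The choice $(c_1,c_2)=(0,1)$ gives the bound $0.04$ of Section 2, which is therefore sharp. In the finite case, recursion (6) in the Appendix computes all of $\underline H_{st}$ in $O(d_Xd_Y^2)$ operations.

**Remark.** Under MTR with finite $\mathcal X$, a law of $(Y_{x_1},\dots,Y_{x_k})$ with $x_1<\dots<x_k$ is attainable if and only if each consecutive pair is. To extend it, draw each block of remaining POs conditionally on its neighboring listed POs, using a model for the relevant pair. Thus Theorem 1 describes the identified set of every subvector.

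### 5.2 Which MAs Admit Fréchet–Hoeffding Bounds

Theorem 1 fails for some simple MAs.

**Example 1.** Let $N,N'$ be uniform on $\{0,1,2\}$, subject to $|N-N'|\le1$. The uniform laws on $\{(0,1),(1,0),(2,2)\}$ and on $\{(0,0),(1,2),(2,1)\}$ are both admissible. A CDF below both would put no mass on $(0,0)$ or $(2,2)$. Then $N\ne1$ would force $N'=1$, which contradicts uniformity. So no smallest CDF exists. With $Y_0=N$ and $Y_1=N'+1$, this is the MA $0\le Y_1-Y_0\le2$.

We show that this example is the only obstruction. In the finite case, a chain $c_0\prec\dots\prec c_m=\top$ in $\mathcal T$ defines an *ordinal counterfactual*, namely the least $i$ for which $A_{c_i}$ occurs. Up to relabeling, every PO is one. Under MTR, so is the smallest dose that lifts a subject's outcome above a given level.

**Theorem 2 (Characterization).** *In the finite case, the following are equivalent for an MA of the form in Assumption 4.*

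1. *$\mathcal T$ is a lattice containing no crown, that is, the MA is dismantlable.*
2. *For all compatible marginals, every pair of ordinal counterfactuals has a pointwise smallest attainable joint CDF.*
3. *Statement 2 holds, and every CDF with the same marginals that lies above the smallest one is attainable.*

The converse cannot be restricted to POs in general, since two binary POs always have a smallest joint CDF. For partially ordered treatments with enough outcome levels, however, POs suffice.

**Corollary 2 (Partially Ordered Treatments).** *Let $\mathcal X$ be a finite poset, let $d_Y\ge5$, and assume $Y_s\le Y_t$ whenever $s\le t$. Every pair of POs has a smallest attainable joint CDF for all compatible marginals if and only if the undirected Hasse diagram of $\mathcal X$ is a forest.*

In particular, the property fails for a $2\times2$ factorial design. Acyclicity also appears in Fill and Machida (2001), who study the existence of monotone couplings with poset-valued outcomes.

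### 5.3 Probabilities of Causation

Let $Q\ni\top$ and $R\ni\bot$ be finite sets of thresholds, and put

$$E=\bigcap_{q\in Q}A_q\setminus\bigcup_{r\in R}A_r .$$

Every finite conjunction of statements $a_x<Y_x\le b_x$ has this form. This includes $\{Y_0=y_0,\dots,Y_{d_X-1}=y_{d_X-1}\}$. Let $\alpha(R)$ and $\alpha'(Q)$ be the largest attainable probabilities of $\bigcup_{r\in R}A_r$ and $\bigcup_{q\in Q}A_q^c$.

**Theorem 3 (Sharp Bounds on PoC).** *Under Assumption 4, the identified set of $\mathbb P(E)$ is*

$$\Big[\big(1-\alpha(R)-\alpha'(Q)\big)_+,\ \min_{q\in Q,\,r\in R}\Delta(q,r)\Big]. \tag{4}$$

*The lower end is explicit in the following cases.*

1. *For every such MA,*
$$\alpha(\{\bot,r,r'\})=u(r')+\Delta(r,r'),\qquad \alpha'(\{\top,q,q'\})=1-u(q)+\Delta(q,q').$$
2. *Let $\mathcal T$ be finite and dismantlable. Start with weights $w=1$ on $R$ and $w=0$ elsewhere, and dismantle $\mathcal T$. On deleting $p$, pass the weight $\min\{w(p),\,u(p)-u(p^\downarrow)\}$ to $p^\uparrow$ and the rest of $w(p)$ to $p^\downarrow$. At the end, $\alpha(R)=\min\{1,w(\top)\}$. Reversing the order and replacing $u$ by $1-u$ gives $\alpha'(Q)$.*

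Thus both ends are explicit for any two POs under every increment-limited MA. Under a dismantlable MA they are explicit for any number of POs, and the recursion has fewer than $d_Xd_Y$ steps.

**Corollary 3 (MTR).** *In the finite case under MTR, let $E=\{a_x<Y_x\le b_x\text{ for all }x\}$ with $-1\le a_x<b_x\le d_Y-1$. Then*

$$\alpha(R)=\min_{c\ge a}\sum_{x}\mathbb P(c_{x-1}<Y_x\le c_x),\qquad \alpha'(Q)=\min_{c\le b}\sum_{x}\mathbb P(c_x<Y_x\le c_{x+1}).$$

*The minima are over integer sequences $-1=c_{-1}\le c_0\le\dots\le c_{d_X}=d_Y-1$, and the conditions $c\ge a$ and $c\le b$ are imposed at every $x\in\mathcal X$.*

**Observational Data.** In the finite case under Assumption 1, the POs have marginals $F_x$ within each stratum of $X$. Conversely, any admissible law arises by taking $X$ independent of the POs. The sharp bounds on $\mathbb P(E,X=x,Y=y)$ are therefore $\mathbb P(X=x)$ times those on $\mathbb P(E,Y_x=y)$. The strata can be chosen separately, so sharp bounds on sums over $x$ are obtained by adding. This covers the PoC families of Li and Pearl (2024) under exogeneity.

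**Finite Samples.** For finite $\mathcal X$, substituting empirical CDFs in (3) changes the infimum by at most $2\sum_x\|\hat F_x-F_x\|_\infty$, uniformly in $(a,b)$. The estimate is defined even when sampling error makes the empirical LP infeasible.

## 6 IDENTIFICATION WITH MONOTONICITY ASSUMPTIONS

**Theorem 4 (Identifiability).** *Under Assumption 4, the law of $(Y_s,Y_t)$ is identified if and only if*

$$\Delta\big((s,a),(t,b)\big)=\big(F_s(a)-F_t(b)\big)_+\quad\text{for all }a,b.$$

*Its CDF is then $\overline H_{st}$.*

Under MITE the threshold order is total, so the condition always holds. This explains the identification theorem of Hashimoto et al. (2026). Koch and Imai (2026) characterize the finite support restrictions that identify the joint law for all data. Theorem 4 concerns the data at hand, and it also applies to continuous doses, where MTR alone can be enough.

**Corollary 4 (Location Shifts).** *Let $\mathcal X=[0,1]$ and $F_x(y)=G(y-x)$, and assume MTR. The law of $(Y_0,Y_1)$ is identified if and only if there is no open interval on which $dG$ dominates a positive multiple of Lebesgue measure. In that case, $Y_1-Y_0=1$ a.s.*

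For example, MTR forces a constant individual effect whenever $G$ is discrete or singular.

## 7 APPLICATIONS

### 7.1 An Ordinal Mediator

**Setting.** Let $M:=f_M(X,U_M)$ and $Y:=f_Y(X,M,U_Y)$, with $U_M$ independent of $U_Y$. Here $X$ is finite and $M,Y$ are ordinal. The laws of $M_x$ and the CDFs $F_{x,m}$ of $Y_{x,m}$ are given. The target is

$$\theta=\mathbb P\big(Y_{s,M_{s'}}\le a,\ Y_{t,M_{t'}}>b\big).$$

This covers the total, direct, and indirect probabilities of necessity and sufficiency. It is bilinear in the laws of the two mechanisms. Mediator bounds without monotonicity appear in Dawid et al. (2016), Shu et al. (2026), and the preprint arXiv:2612.13511.

**Theorem 5 (Sharp Bounds with a Mediator).** *Suppose each mechanism satisfies a dismantlable MA, and the MA for $Y$ implies $Y_{x,m}\le Y_{x,m+1}$. Let $\underline\pi$ and $\overline\pi$ be the laws of $(M_{s'},M_{t'})$ at the lower and upper ends in Theorem 1. Let $\Delta_Y$ be the distance (1) for $Y$. The identified set of $\theta$ is the interval with ends*

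$$\sum_{m,m'}\overline\pi(m,m')\big(F_{s,m}(a)-F_{t,m'}(b)\big)_+\quad\text{and}\quad\sum_{m,m'}\underline\pi(m,m')\,\Delta_Y\big((s,m,a),(t,m',b)\big).$$

For $Y$ nondecreasing in $m$, the MA on $Y$ is dismantlable if there is no direct effect, or if the direct effect is unrestricted. It is also dismantlable if $Y$ is binary and monotone in $x$ in either direction, since the thresholds then form a product of two chains.

**Example 2.** Let all variables be binary, with $M_0\le M_1$. Let $Y$ be nondecreasing in $m$ and nonincreasing in $x$, so that the two pathways oppose each other. Write $p_{xm}=\mathbb P(Y_{x,m}=1)$ and $\kappa=\mathbb E[M_1-M_0]$. The sharp bounds are

$$\kappa\,(p_{11}-p_{00})_+\le\mathbb P(Y_{0,M_0}=0,\,Y_{1,M_1}=1)\le\kappa\min\{p_{01}-p_{00},\,p_{11}-p_{10}\}.$$

### 7.2 Comparison with the LP

The first simulation design of Hashimoto et al. (2026) has $d_X=d_Y=3$. Its values of $120\,(F_x(0),F_x(1))$ are $(66,102)$, $(33,83)$, and $(13,51)$ for $x=0,1,2$. Table 2 compares our formulas with their reported estimates under MTR.

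**Table 2:** Exact bounds and LP estimates from experimental data.

| Target | Our formulas | LP estimate, $N=10000$ |
|---|---|---|
| $\mathbb P(Y_0=0,Y_1=0,Y_2=1)$ | $[0,\ 1/6]$ | $[0.000,\ 0.167]$ |
| $\mathbb E[(Y_1-Y_0)^2]$ | $[13/30,\ 3/4]$ | $[0.432,\ 0.747]$ |

## 8 CONCLUSION

We have extended the Fréchet–Hoeffding theorem to POs under monotonicity, and have characterized the finite threshold MAs for which the extension holds. The bounds are explicit, apply to continuous treatments and outcomes, and measure exactly what other treatment arms reveal about a given pair of POs.

Two parts of the framework of Hashimoto et al. (2026) lie outside our results. One is general probability-limited monotonicity, beyond the limited-harm condition of Section 4. The other is the use of confounded observational data, alone or together with experimental data. In either case the quantile model may be inadmissible, so the identified set can have a different shape. Longer chains of mediators also remain open.

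---

# Appendix

## A PRELIMINARIES

A *model* on a subposet $L\ni\bot,\top$ is a family of events $(A_p)_{p\in L}$ with $\mathbb P(A_p)=u(p)$ and $A_p\subseteq A_q$ a.s. whenever $p\preceq q$. We write $\Delta_L$ for (1) with paths restricted to $L$. Then $\Delta_L\ge\Delta$, and (2) holds with $\Delta_L$ for models on $L$.

A *type* is a nondecreasing map $z:L\to\{0,1\}$ with $z(\bot)=0$ and $z(\top)=1$. For finite $L$, a model amounts to a distribution on types with mean $u$. The pointwise maximum $z\vee z'$ and minimum $z\wedge z'$ of two types are types, and their sum is $z+z'$. Moving equal mass from $z,z'$ to $z\vee z',z\wedge z'$ therefore gives another model. We call this *uncrossing*.

**Lemma 1.** *Every model on $\mathcal T$ is generated by POs that have the given marginals and satisfy the MA.*

*Proof.* For an ordinal outcome, let $Y_x$ be the least $a$ for which $A_{(x,a)}$ occurs. For a real outcome, let $Y_x=\inf\{r\in\mathbb Q:A_{(x,r)}\text{ occurs}\}$. Then $\{Y_x\le a\}=\bigcap_{r\in\mathbb Q,\,r>a}A_{(x,r)}$ a.s. This event contains $A_{(x,a)}$ a.s., and it has probability $F_x(a)$ by right-continuity. So in both cases $\{Y_x\le a\}=A_{(x,a)}$ a.s. ∎

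**Lemma 2 (Compactness).** *Consider a family of conditions $\mathbb P(B)\in I$, where $I$ is closed and $B$ is a Boolean combination of finitely many $A_p$. Suppose that, for each finite subfamily and each finite $S\subseteq\mathcal T$, some model on a subposet containing $S$ satisfies the subfamily. Then some model on $\mathcal T$ satisfies all the conditions.*

*Proof.* Identify a law on $\{0,1\}^{\mathcal T}$ with its finite-dimensional probabilities. By the theorems of Kolmogorov and Tychonoff, these laws form a compact space. The given conditions and those defining a model are closed, and they have the finite intersection property. ∎

In particular, the maxima defining $\alpha(R)$ and $\alpha'(Q)$ exist.

**Lemma 3 (Kelly and Rival, 1974).** *A finite dismantlable poset $L$ that is not a chain has two incomparable removable elements.*

*Proof.* Deleting any removable $p$ leaves a sublattice $L'$ without crowns, so $L'$ is dismantlable. If $L'$ is a chain, it contains some $q$ strictly between $p^\downarrow$ and $p^\uparrow$, and $p,q$ will do.

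Otherwise, by induction, $L'$ has incomparable removable elements $q,r$. Reinserting $p$ affects only the immediate neighbors of $p^\downarrow$ and $p^\uparrow$. If neither $q$ nor $r$ is one of these two elements, then $q,r$ will do. If $q$ is one of them, then $r$ is not, and $r$ is incomparable with $p$. So $p,r$ will do. ∎

## B PROOFS

### B.1 Proof of Proposition 1

A lattice with bounds and without crowns is dismantlable. Indeed, closing a finite set containing $\bot,\top$ under meets gives a finite lattice without crowns in the induced order.

A product of two chains contains no crown. To see this, sort the antichain $p_1,\dots,p_k$ by first coordinate. The $p_i$ lying below any given point are then consecutive, and $k\ge3$ consecutive pairs cannot form a cycle.

For an ordinal outcome, we may first let $a$ range over all integers without identifying any threshold with $\bot$ or $\top$. Imposing the finite range merges a down-set into $\bot$ and an up-set into $\top$, leaving an order-convex set. An order-convex subset of a lattice without crowns, with bounds adjoined, is again such a lattice.

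*Cases 1–3.* In case 1, $(s,a)\preceq(t,b)$ means $s\ge t$ and $a\le b$, which is a product of two chains.

In case 2, the map $(x,a)\mapsto(a-\ell x,\,a-hx)$ is an order isomorphism onto $\{(\xi,\eta)\in\mathbb R^2:\xi-\eta\in(h-\ell)\mathcal X\}$ with the product order.

In case 3, $(s,a)\preceq(t,b)$ means $a\le b$ and $t-s\le m(b-a)$. So $(x,a)\mapsto(ma,\,ma-x)$ is an isomorphism onto $\{(\xi,\eta)\in m\mathbb Z\times\mathbb Z:0\le\xi-\eta\le d_X-1\}$.

Both strips are closed under coordinatewise maxima and minima, so they are lattices without crowns.

*Case 4.* On a forest we can shift each $Y_x$ by a constant so that every $K$ is zero. An edge then gives $(s,a)\preceq(t,a)$, and a two-sided edge also gives $(t,a)\preceq(s,a+1)$. Restrict $a$ to a finite set, taken to be an interval of integers in the ordinal case. Call the thresholds $(x,\cdot)$ *column* $x$.

The column of an isolated vertex can clearly be deleted. Now let $x$ be a leaf with neighbor $x'$.

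- If the edge is one-sided with $(x',a)\preceq(x,a)$, the lowest remaining $(x,a)$ is removable. Its predecessor is $(x',a)$, and its successor is the next threshold in column $x$, or $\top$. Delete the column from the bottom.
- For the opposite orientation, delete the column from the top.
- If the edge is two-sided, the two columns interlace into one chain. Every relation involving $(x,a)$ passes through its neighbors in that chain, so it is removable.

What remains is the order of a smaller forest, and induction finishes the proof. ∎

### B.2 Proof of Theorem 1

The next lemma constructs the lower end, and the one after it fills the interval.

**Lemma 4 (Extremal Model).** *If $\mathcal T$ is dismantlable and $C\subseteq\mathcal T$ is a chain, some model satisfies*

$$\mathbb P(A_c\setminus A_p)=\Delta(c,p)\qquad\text{for all }c\in C,\ p\in\mathcal T. \tag{5}$$

*Proof.* By (2), it suffices to obtain "$\ge$". First let $\mathcal T$ be finite. By induction on its size, we construct such a model on $(0,1]$ with Lebesgue measure, with $A_c=(0,u(c)]$ for $c\in C$. If $\mathcal T$ is a chain, take $A_p=(0,u(p)]$ for all $p$.

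Otherwise, Lemma 3 gives a removable $p\notin C$. Take the model already constructed on $L=\mathcal T\setminus\{p\}$. The set $A_{p^\uparrow}\setminus A_{p^\downarrow}$ has measure $u(p^\uparrow)-u(p^\downarrow)$. So we can choose $v$ such that

$$B=(A_{p^\uparrow}\setminus A_{p^\downarrow})\cap(0,v]$$

has measure $u(p^\uparrow)-u(p)$. Set $A_p=A_{p^\uparrow}\setminus B$. This event has measure $u(p)$ and lies between $A_{p^\downarrow}$ and $A_{p^\uparrow}$, so we have a model on $\mathcal T$.

Let $c\in C$. If $u(c)\le v$, then $A_c\setminus A_p=A_c\setminus A_{p^\downarrow}$, whose measure is $\Delta_L(c,p^\downarrow)\ge\Delta(c,p)$. If $u(c)>v$, then $A_c\setminus A_p$ is the disjoint union of $A_c\setminus A_{p^\uparrow}$ and $B$. Its measure is

$$\Delta_L(c,p^\uparrow)+u(p^\uparrow)-u(p)\ge\Delta(c,p).$$

For thresholds other than $p$, use $\Delta_L\ge\Delta$. This completes the induction.

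For infinite $\mathcal T$, each finite dismantlable subposet $L$ has a model with $\mathbb P(A_c\setminus A_p)=\Delta_L(c,p)\ge\Delta(c,p)$ for $c\in C\cap L$ and $p\in L$. Apply Lemma 2. ∎

**Lemma 5 (Raising Concordance).** *Let $N,N'$ be ordinal counterfactuals on any finite poset $L$. Suppose some model gives them the joint CDF $H_0$. Then every CDF $H'\ge H_0$ with the same marginals arises from a model.*

*Proof.* Let $N$ take values in $\{0,\dots,m\}$ and $N'$ in $\{0,\dots,n\}$. Among models whose CDF satisfies $H\le H'$, choose one maximizing $\sum_{i,j}H(i,j)$. Let $\pi,\pi'$ be the laws with CDFs $H,H'$. The function $G=H'-H\ge0$ vanishes when $i\in\{-1,m\}$ or $j\in\{-1,n\}$. Suppose $G\ne0$.

Let $i$ be the first nonzero row of $G$, and let $j'-1$ be the last position in that row where $G>0$. Then $(\pi'-\pi)(i,j')=-G(i,j'-1)<0$, so $\pi(i,j')>0$.

Choose a maximal integer rectangle of the form $[i,i_1)\times(j_0,j')$ that contains $(i,j'-1)$ and on which $G>0$. By maximality, $G(i_1,l)=0$ for some $l\in(j_0,j')$, and $G(k,j_0)=0$ for some $k\in[i,i_1)$. Therefore

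$$(\pi'-\pi)\big((k,i_1]\times(j_0,l]\big)=-G(k,l)-G(i_1,j_0)<0.$$

Hence $\pi(i',j)>0$ for some $i<i'\le i_1$ and $j_0<j<j'$.

Uncross a small mass $\epsilon$ of two types with $(N,N')=(i,j')$ and $(i',j)$. The new types have $(N,N')=(i,j)$ and $(i',j')$. So $H$ increases by $\epsilon$ on $[i,i')\times[j,j')$, where $G>0$, and is unchanged elsewhere. This contradicts the choice of the model. ∎

*Proof of Theorem 1.* By (2), every attainable $H$ lies between the two ends. Apply Lemma 4 to column $s$, and then Lemma 1. This gives POs whose joint CDFs are $\underline H_{st}$ for all $t$. In particular, $\underline H_{st}$ is a CDF.

Now let $H\ge\underline H_{st}$ be a CDF with marginals $F_s,F_t$. Take a finite dismantlable subposet $L$. Its thresholds in column $s$, together with $\top$, define an ordinal counterfactual, and so do those in column $t$. Restricting $H$ gives a CDF for this pair. The restriction is well defined because merged thresholds have equal marginal probabilities.

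Since $\Delta_L\ge\Delta$, this CDF lies above the one that Lemma 4 produces on $L$. By Lemma 5, some model on $L$ has $\mathbb P(A_{(s,a)}\cap A_{(t,b)})=H(a,b)$ for all these thresholds. Lemmas 2 and 1 complete the proof. ∎

### B.3 Proof of Corollary 1

If $a>b$, then $(t,b)\preceq(s,a)$. So the distance is $F_s(a)-F_t(b)$ by (1) and (2).

Let $a\le b$. Each sum in (3) is the cost of a path that moves up within a column for free and then steps from $(x_{i-1},c_i)$ to $(x_i,c_i)$. It remains to show that no path costs less than the infimum of these sums. Any given path lies in a finite grid $L$ of treatments and levels, with $\bot,\top$ adjoined.

In a finite poset, a path can be refined into steps between immediate neighbors at no extra cost. A passage through a removable $p$ can then be shortcut, so deleting $p$ preserves all other distances. Moreover, a refined path ending at $p$ arrives from $p^\downarrow$ or $p^\uparrow$.

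Dismantle the grid from the largest treatment down, deleting each column from the top. Let $x<x'$ be consecutive grid treatments with $x\ge s$, and let $c^-<c$ be consecutive grid levels with $c^-\ge a$. When $(x',c)$ is deleted, its predecessor is $(x',c^-)$ and its successor is $(x,c)$. Writing $\delta_x(c)=\Delta_L((s,a),(x,c))$, we obtain

$$\delta_{x'}(c)=\min\big\{\delta_{x'}(c^-),\ \delta_x(c)+F_x(c)-F_{x'}(c)\big\}. \tag{6}$$

By comparability, the boundary values are $\delta_s(c)=0$ for $c\ge a$ and $\delta_x(a)=F_s(a)-F_x(a)$. Unrolling (6) shows that $\delta_t(b)$ is one of the sums in (3), and it is at most the cost of the given path. ∎

### B.4 Proofs of Theorem 2 and Corollary 2

Let $\mathbb B$ be the six-element poset $\bot<p_1,p_2<q_1,q_2<\top$.

**Lemma 6.** *Let $L$ be a finite poset with bounds that is not dismantlable. Then there are elements $p_1,p_2,q_1,q_2\in L$ and an order-preserving map $\phi:L\to\mathbb B$ with the following properties.*

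- *$\phi$ sends $\bot,\top$ and these four elements to their namesakes.*
- *$p_1,p_2\prec q_1$ and $p_2\prec q_2$.*
- *$p_1$ lies below an element joined to $q_2$ by a path inside $\phi^{-1}(q_2)$.*

*Proof.* By the Kelly–Rival theorem, either $L$ contains a crown $K=\{p_i,q_i\}_{i\le k}$, or $L$ is not a lattice. In the second case, some $p_1,p_2$ have two distinct minimal upper bounds $q_1,q_2$. We then let $K$ be these four elements and put $k=2$. In either case, no element of $L$ is both above two of the $p_i$ and below two of the $q_i$.

Let $K_-(z)$ and $K_+(z)$ be the sets of elements of $K$ that are $\preceq z$ and $\succeq z$. Define $\psi(z)$ by the first rule that applies:

1. $\psi(z)=\bot$ if $K_-(z)$ is empty.
2. $\psi(z)=\top$ if $K_+(z)$ is empty.
3. $\psi(z)=p_i$ if $K_-(z)=\{p_i\}$.
4. Otherwise $z$ is above two of the $p_i$, so $K_+(z)=\{q_j\}$ for some $j$. Put $\psi(z)=q_j$.

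The map $\psi$ fixes $K$. As $z$ increases, $K_-(z)$ grows and $K_+(z)$ shrinks. So $\psi$ can move from $p_i$ only to $\top$ or to some $q_j\succ p_i$, and from $q_j$ only to $\top$, and it cannot leave $\top$. Hence $\psi$ preserves order.

Obtain $\phi$ by further sending $p_i,q_i$ to $q_2$ for all $i\ge3$. Then $p_1\prec q_k$, and $q_2,p_3,q_3,\dots,q_k$ is the required path. ∎

*Proof of Theorem 2.* Lemmas 4 and 5, together with (2), show that statement 1 implies statement 3. Statement 3 contains statement 2.

Suppose statement 1 fails, and apply Lemma 6 to $\mathcal T$. Give $\bot,p_i,q_i,\top\in\mathbb B$ the values $0,\frac13,\frac23,1$, and let $u$ be their pullback under $\phi$. This defines compatible marginals.

Comparable thresholds with equal $u$ have a.s. equal events. Hence $A_{p_i}\subseteq A_{q_j}$ for all $i,j\in\{1,2\}$ in every model. Conversely, every model on $\mathbb B$ pulls back to a model on $\mathcal T$. So the attainable laws for the chains $p_1\prec q_1\prec\top$ and $p_2\prec q_2\prec\top$ are exactly those of Example 1, and statement 2 fails. ∎

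*Proof of Corollary 2.* For a forest, use Proposition 1 and Theorem 1. Now suppose the Hasse diagram has a cycle. We write $\langle i,j,k\rangle$ for the law with mass $\frac13$ on each listed value.

*Case 1: there are $s<m_1,m_2<t$ with $m_1,m_2$ incomparable.* Give $s,m_1,m_2,t$ the laws $\langle0,1,2\rangle$, $\langle0,2,4\rangle$, $\langle1,1,3\rangle$, $\langle2,3,4\rangle$. Map each treatment to the join, within this four-element lattice, of the elements below it, or to $s$ if there are none. This map preserves order and fixes the four elements. Give each treatment the law of its image. Then every ordered coupling of the four POs extends to $\mathcal X$.

The marginals force $\{Y_s=0\}=\{Y_{m_1}=0\}$ and $\{Y_t=4\}=\{Y_{m_1}=4\}$, which excludes $(Y_s,Y_t)=(0,4)$. Since $Y_{m_2}\ne2$, the pair $(2,2)$ is also excluded.

Any coupling avoiding these two pairs is attainable. Take $Y_{m_1}=0$ if $Y_s=0$, $Y_{m_1}=4$ if $Y_t=4$, and $Y_{m_1}=2$ otherwise. Take $Y_{m_2}=3$ if $Y_s=2$, and $Y_{m_2}=1$ otherwise. So $(Y_s,Y_t-2)$ is as in Example 1.

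*Case 2: there are no such four treatments.* Adjoin new bounds to $\mathcal X$. In the Hasse diagram of $\mathcal X$, a removable element either has degree at most one or subdivides an edge of the smaller diagram. Indeed, any other element strictly between its predecessor and successor in $\mathcal X$ would give Case 1. By induction, dismantlability would make the diagram a forest. So Lemma 6 applies.

Give $p_1,p_2,q_1,q_2\in\mathbb B$ the laws $\langle0,1,2\rangle$, $\langle0,0,3\rangle$, $\langle1,2,3\rangle$, $\langle0,3,3\rangle$, and give $\bot,\top$ the constants $0,3$. Pull these back by $\phi$. Ordered variables with the same law are a.s. equal, so $Y_{p_i}\le Y_{q_j}$ for all $i,j$. The marginals then force

$$Y_{p_1}=0\ \Rightarrow\ Y_{q_2}=0\ \Rightarrow\ Y_{p_2}=0\ \Rightarrow\ Y_{q_1}\le2.$$

Hence $0\le Y_{q_1}-Y_{p_1}\le2$. Every such coupling is attainable: set $Y_{q_2}=3\,\mathbb I(Y_{p_1}>0)$ and $Y_{p_2}=3\,\mathbb I(Y_{q_1}=3)$, and pull back. This is again Example 1. ∎

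### B.5 Proofs of Theorem 3 and Corollary 3

Mixtures of models are models, so it suffices to establish the two ends of (4).

**Upper End.** Let $\lambda=\min_{q,r}\Delta(q,r)$. By (2), $\mathbb P(E)\le\lambda$. Define

$$f(p)=\min\Big\{\lambda,\ \min_{r\in R}\Delta(p,r)\Big\}.$$

Then $f=0$ on $R$ and $f=\lambda$ on $Q$. For $p\preceq p'$, the triangle inequality gives $0\le f(p')-f(p)\le u(p')-u(p)$. Hence

$$A_p=(0,f(p)]\cup\big(\lambda,\ \lambda+u(p)-f(p)\big]$$

is a model on $(0,1]$, and in this model $E\supseteq(0,\lambda]$.

Applying this to $A_r\setminus A_{r'}$ and $A_q\setminus A_{q'}$ proves part 1. The terms involving $\bot$ or $\top$ do not affect the minimum, because $\Delta$ is nondecreasing in its first argument and nonincreasing in its second.

**Lower End.** The union bound gives $\mathbb P(E)\ge1-\alpha(R)-\alpha'(Q)$. Put $\gamma=\alpha(R)$ and $\gamma'=\min\{\alpha'(Q),1-\gamma\}$. By Lemma 2, it suffices to find, on each finite $L\supseteq Q\cup R$, a model with $\mathbb P(E)\le1-\gamma-\gamma'$.

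Let $\mathcal U$ be the set of types with $z(r)=1$ for some $r\in R$. Consider pairs of measures $(\nu,\tilde\nu)$ on types such that $\nu+\tilde\nu$ is a model, and $\nu$ has mass $\gamma$ and is carried by $\mathcal U$. Such pairs exist. Choose one maximizing $\int\sum_pz(p)\,d\nu$.

Every $z$ charged by $\nu$ dominates every $\tilde z$ charged by $\tilde\nu$. Otherwise we could uncross them, put $z\vee\tilde z\in\mathcal U$ into $\nu$, and increase the objective. Thus, for each $p$, either $z(p)=1$ throughout $\nu$ or $\tilde z(p)=0$ throughout $\tilde\nu$. In both cases,

$$\int z(p)\,d\nu=\min\{u(p),\gamma\}.$$

By symmetry, there is a measure $\nu'$ of mass $\gamma'$, carried by types with $z(q)=0$ for some $q\in Q$, such that $\int z(p)\,d\nu'=(u(p)-1+\gamma')_+$.

Let $\nu_0$ be the image of Lebesgue measure on $(\gamma,1-\gamma']$ under $v\mapsto(\mathbb I(v\le u(p)))_p$. Then $\nu+\nu_0+\nu'$ has mass one and mean $u$, so it is a model. Only $\nu_0$ can charge $E$, which gives the required bound.

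**The Recursion.** We work on atomless probability spaces. For weights $w\ge0$, let $W$ be the supremum of $\mathbb P(\bigcup_pB_p)$ over all models and all events $B_p\subseteq A_p$ with $\mathbb P(B_p)\le w(p)$. Initially $W=\alpha(R)$. On $\{\bot,\top\}$ we have $W=\min\{1,w(\top)\}$. So it suffices to show that a deletion preserves $W$. Write

$$w^\uparrow=\min\{w(p),\,u(p)-u(p^\downarrow)\},\qquad w^\downarrow=w(p)-w^\uparrow.$$

Take a configuration before the deletion. The event $B_p\setminus A_{p^\downarrow}$ has probability at most $w^\uparrow$. Enlarge it within $B_p$ to an event $B^\uparrow$ of probability $\min\{\mathbb P(B_p),w^\uparrow\}$. The rest of $B_p$ lies in $A_{p^\downarrow}$ and has probability at most $w^\downarrow$. Adding these two pieces to $B_{p^\uparrow}$ and $B_{p^\downarrow}$ gives a configuration after the deletion with the same union.

Conversely, take a configuration after the deletion. Split off $B^\uparrow\subseteq B_{p^\uparrow}$ and $B^\downarrow\subseteq B_{p^\downarrow}$, of probabilities at most $w^\uparrow$ and $w^\downarrow$, so that the remainders respect the old weights. Since $w^\uparrow\le u(p)-u(p^\downarrow)$, there is an event $A_p$ of probability $u(p)$ with

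$$A_{p^\downarrow}\cup B^\uparrow\subseteq A_p\subseteq A_{p^\uparrow}.$$

Setting $B_p=B^\uparrow\cup B^\downarrow$ gives a configuration before the deletion with the same union. Passing to complements gives the statement for $\alpha'(Q)$. ∎

*Proof of Corollary 3.* Let $c\ge a$. If $Y_x\le a_x$ for some $x$, then the first $x$ with $Y_x\le c_x$ satisfies $c_{x-1}<Y_x\le c_x$, by MTR. So each stated sum is at least $\alpha(R)$. The choice $c_0=d_Y-1$ gives the sum $1$, so we may assume $\alpha(R)<1$.

Run the recursion in the deletion order of Section B.3. Let $O_x(y)$ be the total weight passed to successors by the thresholds $(x,y')$ with $y'>y$, and put $O_{d_X}=0$. Just before column $x$ is deleted, its thresholds above level $y$ hold the weight $O_{x+1}(y)+\mathbb I(y<a_x)$. Hence $O_x(d_Y-2)=0$ and, for $-1\le y<d_Y-2$,

$$O_x(y)=\min\big\{O_{x+1}(y)+\mathbb I(y<a_x),\ O_x(y+1)+F_x(y+1)-F_x(y)\big\}.$$

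Unrolling this shows that, for some nondecreasing $c$,

$$\alpha(R)=O_0(-1)=\sum_x\big\{\mathbb P(c_{x-1}<Y_x\le c_x)+\mathbb I(c_x<a_x)\big\}.$$

Since $\alpha(R)<1$, all the indicators vanish, so $c\ge a$. Reversing the orders of both treatment and outcome gives the formula for $\alpha'(Q)$. ∎

### B.6 Proofs of Theorem 4 and Corollary 4

*Proof of Theorem 4.* By Theorem 3, the largest attainable value of $\mathbb P(Y_s\le a,Y_t>b)$ is $\Delta((s,a),(t,b))$. By (2), the smallest is $(F_s(a)-F_t(b))_+$, which the quantile model attains. The joint law is identified exactly when these agree for all $a,b$. ∎

*Proof of Corollary 4.* Suppose there is no such interval, and fix $a<b$ and $\eta>0$. The derivative $G'$ exists almost everywhere, and $dG\ge G'(y)\,dy$. So $G'(c)<\eta$ for some $c\in(a,b)$. Taking $x_i=i/n$ and $c_i=c+i/n$ in (3) gives

$$\mathbb P(Y_0\le a,\ Y_1>b+1)\le n\{G(c+1/n)-G(c)\}\longrightarrow G'(c)<\eta .$$

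Since $\eta$ and $a<b$ are arbitrary, $Y_1-1\le Y_0$ a.s. The two sides have the same law, so they are a.s. equal.

Conversely, suppose such an interval exists. Then $G$ is a mixture with a component uniform on some $[c,c+h)$, and we may choose $h$ with $1/h\notin\mathbb Z$. On that component, let $Y_x$ be the point of $[c+x,c+x+h)$ congruent to $Y_0$ modulo $h$. On the rest, let $Y_x=Y_0+x$. These POs satisfy MTR and have the right marginals, but $Y_1-Y_0\ne1$ with positive probability. In the quantile model $Y_1-Y_0=1$, so the law is not identified. ∎

### B.7 Proof of Theorem 5

Let $\pi$ be the law of $(M_{s'},M_{t'})$, and let $g(m,m')=\mathbb P(Y_{s,m}\le a,\,Y_{t,m'}>b)$. Put

$$\sigma=\max\{m:Y_{s,m}\le a\},\qquad\tau=\max\{m:Y_{t,m}\le b\},$$

with $\max\emptyset=-1$. Independence of the mechanisms and monotonicity in $m$ give

$$\theta=\sum_{m,m'}\pi(m,m')\,g(m,m')=\mathbb E\big[\pi\{(m,m'):m\le\sigma,\ m'>\tau\}\big].$$

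By the last expression and Theorem 1, $\theta$ is largest at $\underline\pi$ and smallest at $\overline\pi$, whatever the mechanism of $Y$.

By (2), each $g(m,m')$ lies between the corresponding factors in the two stated sums. The quantile model attains all the lower values at once. The thresholds $(s,m,a)$ form a chain as $m$ varies, so Lemma 4 attains all the upper values at once.

Combining the two mechanisms independently attains each end. Finally, mix the two extreme models within each mechanism, using a common weight. Then $\theta$ moves continuously from one end to the other. ∎
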